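# Filtered ABC: The Exact Variance Trade-off for Unbiased Policy Gradients with a Perfect Critic

Claude

*Autonomous unpublished manuscript*

## Abstract

Among Advantage-Based Control Variates (ABC), the exact critic minimizes the covariance of each token's gradient. Training, however, uses the sum over tokens. We determine what can be guaranteed for this sum when transitions are deterministic and the terminal reward lies in $[0,1]$.

We measure an estimator by two worst-case factors. The factor $\alpha$ bounds its covariance in every direction by $\alpha F/4$, where $F$ is the Fisher information. The factor $\beta$ bounds its total variance by $\beta$ times the second moment of ABC, for policies with separate parameters at each time step. ABC has $(\alpha,\beta)=(4,1)$, and REINFORCE with baseline $1/2$ has $(1,\infty)$.

We find the exact frontier between these two points, over all unbiased estimators that use independent on-policy rollouts and the exact critic at the visited states. Halving ABC's $\alpha$ costs about 13% in $\beta$, and $\alpha=1+\eta$ costs $\beta\sim 4/(\pi^2\eta)$ as $\eta\to0$. An explicit reweighting of ABC's token gradients attains every point of the frontier.

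## 1 Introduction

In reinforcement learning with verifiable rewards (RLVR), a long response receives a single reward. Critic-free methods such as REINFORCE (Williams, 1992) and GRPO (Shao et al., 2024) give every token the same weight. Their total variance can therefore grow linearly with the response length. A critic can remove this growth by identifying the tokens that matter.

Pan, Draye and Schölkopf (2026) do this without bias using ABC, an advantage-value form of trajectory-wise control variates (Cheng et al., 2020). They prove that the true advantage and value functions minimize the covariance of a single token's contribution in the Loewner order. In particular, that contribution is no worse than with any value baseline. They also remark that optimality need not survive summation over tokens. Zhao et al. (2026) give examples of such a failure for a related estimator, and correct it using conditional expectations of the gradient itself.

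This leaves open what can be achieved with the information ABC actually uses. Can an estimator keep ABC's gain in total variance and also match the critic-free guarantee in every direction? We show that it cannot, and we compute the best compromise. In terms of the two factors above, the optimal pairs are

$$
\alpha=\exp\Big(\frac4\pi\int_0^\omega x\cot x\,dx\Big),\qquad
\beta=\frac{\alpha}{2\pi}\Big(\cot\omega+\frac{\omega}{\sin^2\omega}\Big),\qquad 0<\omega\le\frac\pi2. \tag{1}
$$

For deterministic transitions and terminal rewards in $[0,1]$, we contribute the following.

1. We construct Filtered ABC, a family of unbiased estimators indexed by a power series. With an exact critic, it attains every pair in (1) at every horizon.
2. We prove that no unbiased estimator improves on (1) in the worst case, if it uses independent on-policy rollouts and sees the exact critic only at visited states. This includes nonlinear estimators and groups of any fixed size.
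3. We show that the construction stays unbiased with any centered learned critic. We bound the loss in both guarantees when the critic predicts every return to within $\epsilon$.

## 2 Background

**RLVR.** An *instance* has finitely many prompts and tokens, a horizon $T$, and a differentiable policy $\pi_\theta$ that is positive on the available actions. The state $s_t$ consists of the prompt and the first $t$ generated tokens. Finished responses are padded with a forced token. The reward $G\in[0,1]$ is a function of $s_T$, and the objective is $J=\mathbb E[G]$. We write

$$
\mathbb E_t=\mathbb E[\,\cdot\mid s_t],\qquad V_t=V^\pi(s_t)=\mathbb E_t[G],\qquad \psi_t=\nabla\log\pi_\theta(a_t|s_t).
$$

Then $A^\pi(s_t,a_t)=V_{t+1}-V_t$ and $\mathbb E_t[\psi_t]=0$. The Fisher information of a response is

$$
F=\mathbb E\Big[\Big(\sum_t\psi_t\Big)\Big(\sum_t\psi_t\Big)^{\!\top}\Big]=\sum_t\mathbb E[\psi_t\psi_t^\top].
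$$

**ABC.** With an exact critic and deterministic transitions, the residual term of ABC vanishes. Its sum over a response is

$$
\hat g_{\rm ABC}=\sum_{t<T}g_t,\qquad
g_t=\sum_aA^\pi(s_t,a)\nabla\pi_\theta(a|s_t)=\mathbb E_t[(V_{t+1}-V_t)\psi_t].
$$

By the policy gradient theorem, $\mathbb E[\hat g_{\rm ABC}]=\nabla J$.

**A critic-free reference.** REINFORCE with baseline $1/2$ is $\hat g_{1/2}=(G-\frac12)\sum_t\psi_t$. It satisfies $\mathbb E[\hat g_{1/2}\hat g_{1/2}^\top]\preceq F/4$, with equality for binary rewards.

Call a policy *untied* if different time steps use disjoint sets of parameters, as in a tabular policy. For untied policies with $\|\psi_t\|\le1$,

$$
\mathbb E\|\hat g_{\rm ABC}\|^2=\sum_t\mathbb E\|g_t\|^2\le\sum_t\mathbb E(V_{t+1}-V_t)^2\le\tfrac14,
$$

whereas $\mathbb E\|\hat g_{1/2}\|^2$ can be $T/4$. This is the gain we want to keep.

**Estimators and guarantees.** An *$n$-rollout estimator* is any function, possibly randomized, of:

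- the parametrized policy;
- $n$ independent on-policy rollouts and their rewards;
- the values $V^\pi(s)$ and $A^\pi(s,\cdot)$ at the visited states.

It is *unbiased* if its mean is $\nabla J$ on every instance. It *achieves* $(\alpha,\beta)$ if

$$
n\,\mathrm{Cov}(\hat g)\preceq\tfrac{\alpha}{4}F\quad\text{on every instance}, \tag{2}
$$

$$
n\operatorname{tr}\mathrm{Cov}(\hat g)\le\beta\;\mathbb E\|\hat g_{\rm ABC}\|^2\quad\text{on every untied instance}. \tag{3}
$$

Here $\hat g_{\rm ABC}$ always refers to a single rollout.

## 3 The Variance Frontier for Policy Gradient

We first construct a family of estimators. We then show that the family is as good as any unbiased estimator in the sense of (2) and (3), and optimize within it. Finally, we turn to learned critics.

The construction rests on a simple observation. A rollout whose outcome stays undecided for a long time can collect many terms $g_t$. If these terms align, the rollout receives a large update (Appendix A). We therefore shift weight from such rollouts to those that are decided early.

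### 3.1 Filtered ABC

Define the uncertainty of a state, and its expected value after the next token, by

$$
u_t=4V_t(1-V_t)\in[0,1],\qquad \bar u_t=\mathbb E_t[u_{t+1}]=u_t-4\sum_a\pi_\theta(a|s_t)A^\pi(s_t,a)^2. \tag{4}
$$

Both are available from the critic at $s_t$. Along a rollout, set

$$
W_t(z)=\prod_{k=t}^{T-1}\frac{1-u_{k+1}z}{1-\bar u_kz}=\sum_{m\ge0}W_{t,m}z^m. \tag{5}
$$

A *filter* is a real power series $\phi(z)=\sum_m\phi_mz^m$ that converges for $|z|<1$ and has $\phi_0=1$. It defines token weights $w_t=\sum_m\phi_mW_{t,m}$.

**Lemma 1.** *For every filter, the series defining $w_t$ converges absolutely, and $\mathbb E_t[w_t]=1$.*

All proofs are in Appendix B. The variance of the reweighted estimator is governed by two quantities:

$$
\alpha(\phi)=\sup_{|z|<1}|(1-z)\phi(z)|^2,\qquad \beta(\phi)=\sum_{m\ge0}\phi_m^2.
$$

**Theorem 1 (Filtered ABC).** *For every filter $\phi$, the estimator $\hat g_\phi=\sum_tw_tg_t$ is unbiased. On every instance,*

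$$
\mathbb E[\hat g_\phi\hat g_\phi^\top]\preceq\frac{\alpha(\phi)}4F
\qquad\text{and}\qquad
\mathbb E_t[w_t^2]\le\beta(\phi)\ \text{ for all }t,
$$

*where each bound is asserted when its constant is finite. If both are finite, the average of $\hat g_\phi$ over $n$ rollouts achieves $(\alpha(\phi),\beta(\phi))$.*

The second bound does not need an untied policy. For any policy, the second-moment matrix of each token's contribution is at most $\beta(\phi)$ times that of ABC.

The simplest filters are $\phi(z)=1/(1-\lambda z)$ with $\lambda\in[0,1]$. Their weights $w_t=W_t(\lambda)$ are nonnegative and take one backward sweep to compute:

$$
w_T=1,\qquad w_t=\frac{1-\lambda u_{t+1}}{1-\lambda\bar u_t}\,w_{t+1};\qquad
\alpha(\phi)=\frac4{(1+\lambda)^2},\quad\beta(\phi)=\frac1{1-\lambda^2}. \tag{6}
$$

A ratio $0/0$ is read as $1$. The choice $\lambda=0$ is ABC. For $\lambda=1$ and binary rewards, the covariance is at most that of $\hat g_{1/2}$ on every instance.

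**Relationship to Hardy's inequality.** ABC sums a function of the state along a path in a tree, so it is a Hardy operator. For $\phi=1$, the constant $4$ in Theorem 1 is the classical constant of the martingale Carleson embedding theorem (see Vasyunin and Volberg, 2008; Arcozzi et al., 2018). Our proof dominates this operator by $I-R$ for an explicit contraction $R$, and shows that filtering applies $\phi(R)$ first. The operator $R$ involves only a state and its ancestors, so it can be evaluated on a single rollout.

### 3.2 A Lower Bound for All Unbiased Estimators

Fix $q\in(0,1)$ and integers $L,N\ge1$. Put $p_t=q(1-q)^t$ and $c_t=\sqrt{N/p_t}$. We define one instance for each sign array $\xi\in\{\pm1\}^{N\times L}$.

- There is one prompt. The first token chooses a branch $i\in\{1,\dots,N\}$ uniformly and leads to state $(i,0)$.
- At $(i,t)$ with $t<L$, the policy continues to $(i,t+1)$, answers $+1$, or answers $-1$. The respective softmax logits are $\log(1-q)$ and $\log(q/2)\pm c_t\theta_{i,t}$. An answer ends the response. It earns reward $1$ if it equals $\xi_{i,t}$, and $0$ otherwise.
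- At $(i,L)$, the policy answers uniformly at random, and $+1$ is correct.

We work at $\theta=0$. The policy is untied, and every undecided state has value $1/2$. Thus $\hat g_{1/2}$ is also the estimator with the exact value baseline. Direct calculation gives

$$
F=I,\qquad \partial_{i,t}J=\frac{\xi_{i,t}}2\sqrt{\frac{p_t}N},\qquad \mathbb E\|\hat g_{\rm ABC}\|^2=\frac{NLq}4. \tag{7}
$$

On this family, (2) bounds the largest eigenvalue of the covariance and (3) bounds its trace.

**Theorem 2 (Every estimator yields a filter).** *Let $N>n$ and $\kappa=N/(N-n)$. Suppose an $n$-rollout estimator has mean $\nabla J$ and satisfies (2) and (3) on every instance of this family. Then there is a filter $\phi$ with*

$$
\alpha(\phi)\le\frac{\kappa}{\sqrt{1-q}}\Big(1+\frac4{qL}\Big)\alpha,\qquad \beta(\phi)\le\kappa\beta.
$$

The proof uses only one restriction on the estimator: it cannot know the correct answer at a state it has not visited.

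### 3.3 The Frontier

As $\omega$ ranges over $(0,\pi/2]$, the value of $\alpha$ in (1) increases through $(1,4]$. Let $\beta^*(\alpha)$ be the corresponding value of $\beta$. Set $\beta^*(\alpha)=1$ for $\alpha>4$ and $\beta^*(\alpha)=\infty$ for $\alpha\le1$. The resulting map $\beta^*:(0,\infty)\to[1,\infty]$ is continuous.

**Lemma 2.** *Every filter with $\alpha(\phi)\le\alpha$ has $\beta(\phi)\ge\beta^*(\alpha)$. For each $\alpha>1$, some such filter attains equality.*

The optimal filter is given explicitly in (14). Combining the lemma with the two theorems gives our main result.

**Theorem 3 (Exact frontier).** *Fix $n\ge1$ and finite $\alpha,\beta>0$. An unbiased $n$-rollout estimator achieving $(\alpha,\beta)$ exists if and only if $\alpha>1$ and $\beta\ge\beta^*(\alpha)$. Necessity holds already for binary rewards and a single prompt with pass rate $1/2$.*

| Directional factor $\alpha$ | 4 | 3 | 2 | 1.5 | 1.1 | $1+\eta$, $\eta\to0$ |
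|---|---|---|---|---|---|---|
| Optimal $\beta^*(\alpha)$ | 1 | 1.01 | 1.13 | 1.48 | 4.67 | $\sim4/(\pi^2\eta)$ |
| $\beta$ of the recursion (6) | 1 | 1.02 | 1.21 | 1.67 | 5.63 | $\sim1/(2\eta)$ |

*Table 1: Rounded values of (1) and (6).*

ABC lies at one end of the frontier. Any unbiased estimator that keeps $\beta=1$ must have $\alpha\ge4$. On the family of Section 3.2, its variance in some direction is then at least $4-o(1)$ times that of the exact value baseline, for some sign array. So the single-token comparison with value baselines does not extend to whole responses for any unbiased estimator with $\beta=1$.

At the other end, $\alpha=1$ rules out every finite $\beta$. Between the two ends, much of the factor $4$ can be removed cheaply, and the recursion (6) is close to optimal.

### 3.4 Learned Critics

Let $\hat V$ be any function of the prompt, and let $\hat A$ be centered, meaning that $\sum_a\pi_\theta(a|s)\hat A(s,a)=0$. Define

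$$
M_t=\hat V(s_0)+\sum_{k<t}\hat A(s_k,a_k),\qquad \delta=G-M_T,\qquad \tilde g_t=\sum_a\hat A(s_t,a)\nabla\pi_\theta(a|s_t).
$$

The residual $\delta$ is the one whose mean square is minimized by Direct Advantage Estimation (Pan et al., 2022).

Fix $\epsilon\ge0$, and let $\tilde V_t$ be $(M_t+\epsilon)/(1+2\epsilon)$ clipped to $[0,1]$. Compute weights $\tilde w_t$ from (5), using $u_t=4\tilde V_t(1-\tilde V_t)$ and $\bar u_t=\mathbb E_t[u_{t+1}]$.

**Corollary 1.** *Let $\phi$ be a filter with finite $\alpha=\alpha(\phi)$ and $\beta=\beta(\phi)$. The estimator $\tilde g=\sum_t(\tilde w_t\tilde g_t+\delta\psi_t)$ is unbiased. If $|\delta|\le\epsilon$ on every rollout, then*

$$
\mathbb E[\tilde g\tilde g^\top]\preceq\tfrac14\big((1+2\epsilon)\sqrt\alpha+2\epsilon\big)^2F.
$$

*If in addition the policy is untied, then*

$$
\sqrt{\mathbb E\|\tilde g\|^2}\le\sqrt{\beta\,\mathbb E\|\hat g_{\rm ABC}\|^2}+(1+\sqrt\beta)\,\epsilon\sqrt{\operatorname{tr}F}.
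$$

## 4 Related Work

**Control variates for policy gradients.** Greensmith et al. (2004) analyze optimal baselines, and Li et al. (2026) derive token-level baselines for language models. The terms $g_t$ are the expected policy gradients of Ciosek and Whiteson (2018). Cheng et al. (2020) and Pan et al. (2026) prove optimality results for individual time steps. Li (2026) studies the decomposition of return variance into per-state advantage variances, which underlies (4).

**Variance of the summed estimator.** The closest work is that of Zhao et al. (2026). They show that exact action values can be arbitrarily far from variance-optimal when parameters are shared, and they derive an optimal correction. That correction needs conditional expectations of the gradient estimator, which they compute from a reward model.

Huang and Jiang (2020) give the covariance of the summed trajectory-wise estimator. They show that additional knowledge of $\nabla_\theta Q^\pi$ removes all variance in deterministic environments. Their Cramér–Rao bound is accordingly zero on our instances. Theorem 3 gives matching upper and lower bounds when only the scalar critic along the rollouts is available.

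**Hardy spaces.** The analytic tools we use are classical. Brown, Halmos and Shields (1965) showed that the identity minus the Cesàro operator is a contraction, and our operator $R$ adapts this idea to a value martingale. We combine it with von Neumann's (1951) inequality. The matrices $D_u$ in Appendix B are finite sections of de Branges–Rovnyak (1966) kernels. Lemma 2 uses the standard outer-function method (Duren, 1970); see Schneck (2009) for related extremal problems with pointwise constraints.

## 5 Discussion

A perfect scalar critic does not single out one best unbiased estimator. It leaves a choice between total variance and variance in the worst direction, and (1) describes that choice exactly. Larger groups and nonlinear processing do not move the frontier. Scalar weights on the token gradients of each rollout are enough to reach it.

**Limitations.** The frontier is a worst-case statement. The lower bound lets the horizon and the number of branches grow, and on a particular model filtering may help or hurt. With shared parameters, $\beta$ controls each token's contribution but does not compare the total variance with that of ABC. We do not cover stochastic transitions, biased estimators, resets to intermediate states, or critic queries away from the rollouts. The bounds for learned critics need a uniform residual bound and are not claimed to be sharp. We report no experiments.

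## A Shared-Parameter Counterexample

A policy with one parameter already exhibits the factor $4$. Take a single branch of the instance in Section 3.2, with all signs $+1$. Put $\rho=\sqrt{1-q}$, and change the answer logits at level $t$ to $\log(q/2)\pm\rho^{-t}\theta$.

On a rollout that answers at level $j<L$,

$$
\hat g_{1/2}=\frac{\rho^{-j}}2,\qquad
\hat g_{\rm ABC}=\frac q2\sum_{t\le j}\rho^{-t}=(1+\rho)(1-\rho^{j+1})\,\hat g_{1/2}.
$$

This event has probability $q\rho^{2j}$, and $\hat g_{1/2}=0$ on rollouts that reach level $L$. Hence

$$
\mathbb E[\hat g_{1/2}^2]=\frac{qL}4,\qquad
\mathbb E[\hat g_{\rm ABC}^2]\ge\frac q4(1+\rho)^2\sum_{j<L}(1-\rho^{j+1})^2.
$$

The common mean is $\frac q2\sum_{j<L}\rho^j\le1$. Therefore

$$
\liminf_{L\to\infty}\frac{\mathrm{Var}(\hat g_{\rm ABC})}{\mathrm{Var}(\hat g_{1/2})}\ge(1+\rho)^2,
$$

which tends to $4$ as $q\to0$.

## B Proofs

### Proof of Lemma 1

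If $\bar u_k=1$, then $u_{k+1}=1$ for every available action, so the $k$-th factor in (5) equals $1$. Every other factor is analytic on a disc of radius greater than $1$. Thus $W_{t,m}$ decays geometrically in $m$. Since $\limsup_m|\phi_m|^{1/m}\le1$, the series for $w_t$ converges absolutely.

For $|z|<1$, the $k$-th factor is a function of $s_{k+1}$ with conditional mean $1$ given $s_k$. The tower rule gives $\mathbb E_t[W_t(z)]=1$. Comparing coefficients, and using that there are finitely many rollouts, we get $\mathbb E_t[w_t]=\phi_0=1$. ∎

This proof uses only that $u_t\in[0,1]$ is a function of $s_t$ and that $\bar u_t=\mathbb E_t[u_{t+1}]$.

### Proof of Theorem 1

Since $g_t$ is a function of $s_t$, Lemma 1 gives unbiasedness.

For the two bounds, we may assume that $G$ is binary, so that $u_T=0$. Otherwise, append a parameter-free token that produces reward $1$ with probability $G$ and reward $0$ otherwise. This leaves $V_0,\dots,V_T$ and $F$ unchanged. It adds a zero token gradient and multiplies (5) by $1$, so it also leaves the weights and $\hat g_\phi$ unchanged.

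**Step 1: a contraction.** Let $\mu_t=u_t-\bar u_t=4\mathbb E_t(V_{t+1}-V_t)^2$. Let $\mathcal H$ be the finite-dimensional space of functions $x$ on the nonterminal states with $\mu>0$, with norm

$$
\|x\|^2=\mathbb E\sum_t\mu_tx_t^2,\qquad x_t=x(s_t).
$$

Terms with $\mu_t=0$ are read as zero. For $x\in\mathcal H$, define

$$
y_t=\sum_{k<t}\mu_kx_k,\qquad Cx=y_T,\qquad (Rx)_t=\bar u_tx_t-y_t.
$$

The sum $y_{t+1}=y_t+\mu_tx_t$ is a function of $s_t$. Since $y_0=0$ and $u_T=0$, telescoping $u_ty_t^2$ gives

$$
0=\mathbb E\sum_t\big[\bar u_t(y_t+\mu_tx_t)^2-u_ty_t^2\big]
=\mathbb E\sum_t\mu_t\big[2\bar u_tx_ty_t+\bar u_t\mu_tx_t^2-y_t^2\big].
$$

Adding this to $\|Rx\|^2=\mathbb E\sum_t\mu_t(\bar u_tx_t-y_t)^2$ yields

$$
\|Rx\|^2=\mathbb E\sum_t\mu_tu_t\bar u_tx_t^2\le\|x\|^2. \tag{8}
$$

From (8),

$$
\|(I-R)x\|^2=\mathbb E\sum_t\mu_t\big[(1-2\bar u_t+u_t\bar u_t)x_t^2+2x_ty_t\big].
$$

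Telescoping $y_t^2$ gives $\mathbb E(Cx)^2=\mathbb E\sum_t\mu_t[\mu_tx_t^2+2x_ty_t]$. Subtracting,

$$
\|(I-R)x\|^2-\mathbb E(Cx)^2=\mathbb E\sum_t\mu_t(1-u_t)(1-\bar u_t)x_t^2\ge0. \tag{9}
$$

When the states are ordered by depth, $R$ is triangular with diagonal entries $\bar u=u-\mu\in[0,1)$. Its spectral radius is below $1$, so the series $\phi(R)$ converges.

**Step 2: the estimator is $C\phi(R)$.** Fix a direction $h$ in parameter space. Put $\gamma_t=h^\top g_t/\mu_t$ where $\mu_t>0$. Where $\mu_t=0$ we have $g_t=0$. By Cauchy–Schwarz, $(h^\top g_t)^2\le\frac{\mu_t}4\mathbb E_t(h^\top\psi_t)^2$, so

$$
\|\gamma\|^2\le\tfrac14h^\top Fh. \tag{10}
$$

For real $|z|<1$, let $x=(I-zR)^{-1}\gamma$. Then $(1-z\bar u_t)x_t=\gamma_t-zy_t$, and hence

$$
y_{t+1}=\frac{(1-zu_t)\,y_t+h^\top g_t}{1-z\bar u_t}.
$$

This recursion also holds where $\mu_t=0$. Unrolling it and using $u_T=0$ gives

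$$
C(I-zR)^{-1}\gamma=\sum_tW_t(z)\,h^\top g_t.
$$

Comparing coefficients, $CR^m\gamma=\sum_tW_{t,m}h^\top g_t$. Therefore $h^\top\hat g_\phi=C\phi(R)\gamma$.

**Step 3: the first bound.** Von Neumann's inequality states that $\|p(R)\|\le\max_{|z|\le1}|p(z)|$ for every Hilbert-space contraction $R$ and every polynomial $p$.

Let $f(z)=(1-z)\phi(z)$. Apply the inequality to the Taylor polynomials of $f(rz)$ for $r<1$, and then let $r\uparrow1$. This gives $\|f(R)\|^2\le\alpha(\phi)$. By (9) and (10),

$$
\mathbb E(h^\top\hat g_\phi)^2\le\|(I-R)\phi(R)\gamma\|^2\le\alpha(\phi)\|\gamma\|^2\le\frac{\alpha(\phi)}4h^\top Fh.
$$

**Step 4: the second bound.** Fix $d\ge1$. Let $\Lambda$ be the $d\times d$ matrix with ones just below the diagonal and zeros elsewhere, and let $e$ be the first basis vector. For any power series $f$, the vector $f(\Lambda)e$ lists its first $d$ coefficients. For $u\in[0,1]$, define

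$$
P_u=I-u\Lambda,\qquad B_u=(1-u)\Lambda P_u^{-1},\qquad D_u=I-B_uB_u^\top.
$$

These matrices have three properties.

(a) $D_0=I-\Lambda\Lambda^\top=ee^\top$, and $D_u\preceq I=D_1$.

(b) $P_uD_uP_u^\top=I-u(\Lambda+\Lambda^\top)+(2u-1)\Lambda\Lambda^\top$, which is affine in $u$.

(c) If $\bar u\le u$, then $D_{\bar u}\preceq D_u$.

Properties (a) and (b) follow by expansion. For (c), the case $u=1$ is covered by (a). If $u<1$, then $B_u=B_{\bar u}\,c(\Lambda)$, where

$$
c(z)=\frac{1-u}{1-\bar u}\Big(1+\frac{(u-\bar u)z}{1-uz}\Big).
$$

The coefficients of $c$ are nonnegative and sum to $1$. Thus $\|c(\Lambda)\|\le1$, which gives $B_uB_u^\top\preceq B_{\bar u}B_{\bar u}^\top$ and proves (c).

Let $\mathbf w_t=W_t(\Lambda)e$, so that $\mathbf w_T=e$ and $\mathbf w_t=P_{\bar u_t}^{-1}P_{u_{t+1}}\mathbf w_{t+1}$. We show by backward induction that $\mathbb E_t[\mathbf w_t\mathbf w_t^\top]\preceq D_{u_t}$. The case $t=T$ is (a). For $t<T$, the induction hypothesis, (b) and (c) give

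$$
\mathbb E_t[\mathbf w_t\mathbf w_t^\top]
\preceq P_{\bar u_t}^{-1}\,\mathbb E_t\big[P_{u_{t+1}}D_{u_{t+1}}P_{u_{t+1}}^\top\big]\,P_{\bar u_t}^{-\top}
=D_{\bar u_t}\preceq D_{u_t}.
$$

Since $D_{u_t}\preceq I$, we obtain $\mathbb E_t\big(\sum_{m<d}\phi_mW_{t,m}\big)^2\le\sum_{m<d}\phi_m^2$. Letting $d\to\infty$ proves the second bound.

Finally, for an untied policy the $g_t$ are orthogonal, so

$$
\mathbb E\|\hat g_\phi\|^2=\sum_t\mathbb E\big[w_t^2\|g_t\|^2\big]\le\beta(\phi)\,\mathbb E\|\hat g_{\rm ABC}\|^2.
$$

Averaging $n$ independent copies divides the covariance by $n$, which gives (2) and (3). ∎

### Proof of Theorem 2

We first verify (7). Let $e_{i,t}$ be the basis vector of $\theta_{i,t}$. At a state $(i,t)$ with $t<L$, continuing has score $0$ and advantage $0$. Answering $\pm1$ has score $\pm c_te_{i,t}$ and advantage $\pm\xi_{i,t}/2$. A rollout answers at this state with probability $p_t/N$, so $F=I$. The state is visited with probability $(1-q)^t/N$, and its token gradient is $\frac q2c_t\xi_{i,t}e_{i,t}$. This gives the other two formulas.

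**Step 1: averaging over the signs.** Draw $\xi$ uniformly. The law of the token sequences does not depend on $\xi$. Let $X$ be the output of the estimator, and put $Y_{i,t}=\xi_{i,t}X_{i,t}$.

By (7), $\mathbb E[Y_{i,t}\mid\xi]=\frac12\sqrt{p_t/N}$ for every $\xi$. So $\mathrm{Cov}(Y)$ is the average over $\xi$ of $\mathrm{diag}(\xi)\,\mathrm{Cov}(X\mid\xi)\,\mathrm{diag}(\xi)$. By (2) and (3), there is a branch $i$ whose block $Y_i=(Y_{i,t})_{t<L}$ satisfies

$$
4n\,\mathrm{Cov}(Y_i)\preceq\alpha I,\qquad 4n\operatorname{tr}\mathrm{Cov}(Y_i)\le\beta Lq. \tag{11}
$$

Let $\tau$ be the deepest level of branch $i$ visited by any of the rollouts, with $\tau=-1$ if none enters the branch. Put $Z(j)=\mathbb E[Y_i\mid\tau=j]$.

If $\tau<t$, then $(i,t)$ was not visited. In that case $X$ is determined by the token sequences, the other signs and the estimator's own randomness. The sign $\xi_{i,t}$ is uniform and independent of these. Therefore

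$$
Z_t(j)=0\quad\text{for }j<t.
$$

In particular, $Z(-1)=0$. Since $\Pr(\tau\ge0)\le n/N$, Cauchy–Schwarz gives $(\mathbb E\,h^\top Z(\tau))^2\le\frac nN\mathbb E(h^\top Z(\tau))^2$ for all $h\in\mathbb R^L$. Hence

$$
\mathbb E(h^\top Z(\tau))^2\le\kappa\,\mathrm{Var}(h^\top Z(\tau))\le\kappa\,\mathrm{Var}(h^\top Y_i). \tag{12}
$$

**Step 2: a triangular matrix.** Let $\tilde p_j=p_j$ for $j<L$, and let $\tilde p_L=\sum_{j\ge L}p_j$. If $\tau=j\ge0$, then some rollout answers at $(i,j)$. A union bound gives $\Pr(\tau=j)\le n\tilde p_j/N$.

For all $j\ge0$ and $0\le t<L$, define

$$
K_{jt}=2\sqrt{Np_j}\;\frac{\Pr(\tau=j')}{\tilde p_{j'}}\,Z_t(j'),\qquad j'=\min(j,L).
$$

Then $K_{jt}=0$ for $j<t$, and

$$
\|Kh\|^2=4N\sum_{j=0}^L\frac{\Pr(\tau=j)^2}{\tilde p_j}\,(h^\top Z(j))^2\le4n\,\mathbb E(h^\top Z(\tau))^2.
$$

Also, $\sum_j\sqrt{p_j}\,K_{jt}=2\sqrt N\,\mathbb E[Y_{i,t}]=\sqrt{p_t}$. Put $\rho=\sqrt{1-q}$. Together with (11) and (12), these facts give

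$$
\|K\|_{\rm op}^2\le\kappa\alpha,\qquad \sum_{j,t}K_{jt}^2\le\kappa\beta Lq,\qquad \sum_{j\ge t}K_{jt}\,\rho^{j-t}=1\ \text{ for each }t. \tag{13}
$$

**Step 3: averaging along diagonals.** Define

$$
k(z)=\frac1L\sum_{t<L}\sum_{j\ge t}K_{jt}\,z^{j-t}.
$$

Since $K_{jt}=\rho^{j-L}K_{Lt}$ for $j\ge L$, this function is analytic for $|z|<1/\rho$. By (13), $k(\rho)=1$. By (13) and convexity, the squares of its coefficients sum to at most $\kappa\beta q$.

For $|z|=1$, let $v=K\,(z^{-t})_{t<L}$. Then $k(z)=\frac1L\sum_jz^jv_j$ and $\|v\|^2\le\kappa\alpha L$. The tail of $v$ is geometric, so

$$
\Big(\sum_{j\ge L}|v_j|\Big)^2=\frac{1+\rho}{1-\rho}\sum_{j\ge L}|v_j|^2\le\frac4q\sum_{j\ge L}|v_j|^2.
$$

Cauchy–Schwarz now gives $(\sum_j|v_j|)^2\le(L+4/q)\|v\|^2$. Thus

$$
|k(z)|^2\le\kappa\alpha\Big(1+\frac4{qL}\Big)\quad\text{for }|z|=1.
$$

**Step 4: a change of variable.** Let

$$
m(z)=\frac{\rho-z}{1-\rho z},\qquad \phi(z)=\frac{k(m(z))}{1-\rho z}.
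$$

The map $m$ is an automorphism of the unit disc. So $\phi$ is analytic on the closed disc, has real coefficients, and satisfies $\phi(0)=k(\rho)=1$. It is therefore a filter.

On the unit circle, $|m'(z)|=q/|1-\rho z|^2$. By Parseval's identity, with integrals taken over the circle with normalized arc length,

$$
\beta(\phi)=\frac1q\int|k\circ m|^2\,|m'|=\frac1q\int|k|^2\le\kappa\beta.
$$

On the circle we also have $|1-\rho z|^2=(1-\rho)^2+\rho|1-z|^2\ge\rho|1-z|^2$. The maximum principle gives $\alpha(\phi)\le\rho^{-1}\max_{|z|=1}|k(z)|^2$, and Step 3 completes the proof. ∎

### Proof of Lemma 2

Every filter has $\beta(\phi)\ge1$, and $\phi=1$ has $\alpha(\phi)=4$. This settles $\alpha\ge4$.

The function $(1-z)\phi(z)$ equals $1$ at the origin. By the maximum principle, $\alpha(\phi)\ge1$, with equality only for $\phi=1/(1-z)$. That filter has $\beta(\phi)=\infty$. This settles $\alpha\le1$.

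Now let $1<\alpha<4$, with $\omega$ as in (1). Parametrize the circle by $z=e^{2ix}$ for $x\in[0,\pi]$, so that $|1-z|=2\sin x$. Define

$$
y^*(x)=\frac{\alpha}{4\max(\sin^2x,\sin^2\omega)},\qquad
\phi^*(z)=\exp\Big(\frac1{2\pi}\int_0^\pi\frac{e^{2ix}+z}{e^{2ix}-z}\log y^*(x)\,dx\Big). \tag{14}
$$

Using $\int_0^{\pi/2}\log(2\sin x)\,dx=0$ and integrating by parts,

$$
\frac1\pi\int_0^\pi\log y^*\,dx=\log\alpha-\frac4\pi\int_0^\omega\log\frac{\sin\omega}{\sin x}\,dx=\log\alpha-\frac4\pi\int_0^\omega x\cot x\,dx=0.
$$

So $\phi^*(0)=1$. The symmetry $y^*(\pi-x)=y^*(x)$ makes the coefficients of $\phi^*$ real, and hence $\phi^*$ is a filter.

The function $\log|\phi^*|^2$ is the Poisson integral of the continuous function $\log y^*$. Thus $|\phi^*|^2$ extends continuously to the circle, with values $y^*$. Since $4y^*(x)\sin^2x\le\alpha$, the maximum principle gives $\alpha(\phi^*)\le\alpha$. Parseval's identity gives

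$$
\beta(\phi^*)=\frac1\pi\int_0^\pi y^*\,dx=\frac\alpha{2\pi}\Big(\frac\omega{\sin^2\omega}+\cot\omega\Big)=\beta^*(\alpha).
$$

For optimality, let $\phi$ be a filter with $\alpha(\phi)\le\alpha$ and $\beta(\phi)<\infty$. We use standard facts about power series with square-summable coefficients (Duren, 1970, Chapter 2). The radial limit $y(x)=|\phi(e^{2ix})|^2$ exists almost everywhere, $\log y$ is integrable, and

$$
\frac1\pi\int_0^\pi y\,dx=\beta(\phi),\qquad \frac1\pi\int_0^\pi\log y\,dx\ge\log|\phi(0)|^2=0.
$$

The constraint on $\alpha(\phi)$ gives $y(x)\le\alpha/(4\sin^2x)$.

Let $b=\alpha/(4\sin^2\omega)$. The function $y\mapsto y-b\log y$ decreases on $(0,b]$ and increases afterwards. Its minimum on $(0,\alpha/(4\sin^2x)]$ is therefore attained at $y^*(x)$. Integrating this pointwise inequality,

$$
\beta(\phi)\ge\beta(\phi^*)+\frac b\pi\int_0^\pi(\log y-\log y^*)\,dx\ge\beta^*(\alpha).\qquad∎
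$$

### Proof of Theorem 3

If $\alpha>1$ and $\beta\ge\beta^*(\alpha)$, apply Theorem 1 to the optimal filter of Lemma 2.

Conversely, suppose that an unbiased $n$-rollout estimator achieves $(\alpha,\beta)$. Apply Theorem 2 with $L\ge2$, $q=L^{-1/2}$ and $N=nL$. By Lemma 2,

$$
\kappa\beta\ \ge\ \beta^*\!\Big(\frac{\kappa}{\sqrt{1-q}}\Big(1+\frac4{qL}\Big)\alpha\Big).
$$

As $L\to\infty$, we have $\kappa\to1$, and the argument of $\beta^*$ tends to $\alpha$. Continuity gives $\beta\ge\beta^*(\alpha)$. Since $\beta$ is finite, this also forces $\alpha>1$. ∎

### Proof of Corollary 1

Centering makes $M_t$ a martingale, so $\mathbb E_t[M_T\psi_t]=\tilde g_t$. Since $\mathbb E_t[G\psi_t]=g_t$,

$$
\mathbb E_t[\delta\psi_t]=g_t-\tilde g_t. \tag{15}
$$

The proof of Lemma 1 gives $\mathbb E_t[\tilde w_t]=1$. Hence $\mathbb E[\tilde g]=\sum_t\mathbb E[g_t]=\nabla J$.

Now assume $|\delta|\le\epsilon$. Then $\tilde G=(M_T+\epsilon)/(1+2\epsilon)$ lies in $[0,1]$. Regard $\tilde G$ as a fixed reward function. At the current $\theta$, its exact values are $(M_t+\epsilon)/(1+2\epsilon)$, so the clipping is inactive. Its token gradients are $\tilde g_t/(1+2\epsilon)$. Theorem 1 and the triangle inequality in $L^2$ give, for every direction $h$,

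$$
\sqrt{\mathbb E(h^\top\tilde g)^2}\le\Big((1+2\epsilon)\frac{\sqrt\alpha}2+\epsilon\Big)\sqrt{h^\top Fh}.
$$

This is the first bound. For an untied policy, the same two facts give

$$
\sqrt{\mathbb E\|\tilde g\|^2}\le\Big(\beta\sum_t\mathbb E\|\tilde g_t\|^2\Big)^{1/2}+\epsilon\sqrt{\operatorname{tr}F}.
$$

By (15), $\sum_t\mathbb E\|\tilde g_t-g_t\|^2\le\epsilon^2\operatorname{tr}F$. One more use of the triangle inequality gives the second bound. ∎
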